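# Learning Bounded-Degree Cardinality Inequalities from Noisy Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuro-symbolic learner has to find exact rules while it still misreads its symbols. Least squares suits equality rules, but an inequality has no vanishing residual, and perception noise blurs its bound. We study systems of cardinality inequalities of arbitrary width in which each variable occurs in at most $\Delta$ constraints. Solutions follow an unknown bounded-degree soft prior and are rendered independently, symbol by symbol. The learner has weakly informative, uncalibrated features, sees as little as one symbol per example, and never sees a labelled input.

For fixed $\Delta$ and under a local flexibility condition, we give a polynomial-time algorithm that outputs only valid constraints and exactly recovers every constraint that is tight with inverse-polynomial probability. We prove the condition for all packing and covering systems whose overlaps do not exceed their bounds, and for two-sided systems in a local lemma regime. Without the condition, we learn polynomial rules that accept every solution and are exact near most solutions. The exponent $O(\Delta)$ for this second task is optimal if sparse noisy parity is hard. The main tool is a convex program that uses low-degree moments to weigh assignments lying just outside the solution set.

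## 1 Introduction

The goal of end-to-end neuro-symbolic learning is to obtain both a perception model and explicit rules from weakly supervised data. Li et al. [1] pursue it with cardinality constraints, which bound the number of true literals in a set. They fit such constraints to predicted symbols by Boolean least squares, and in experiments they recover all the rules of visual Sudoku.

Their theory concerns stationary points and collisions between learned rules. It does not say when the true rules are found. They also report two obstacles. Their loss favours equalities and may miss inequalities. Moreover, prediction errors make it unreliable to read a bound from the data, so they suggest choosing it by a quantile.

Both obstacles grow with the width $k$ of a constraint. If each symbol is misread with constant probability, an observed count fluctuates by order $\sqrt{k}$, while the bound is needed to the last unit. Even on clean data, clause elimination [2, 3] and general algorithms for Markov random fields [4, 5] have running time $n^{O(k)}$ on $n$ variables. This is exponential for the wide rules that make cardinality constraints useful.

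In this paper we show that neither width nor noise is an obstacle when each variable occurs in boundedly many constraints. To see the idea, let $z$ be a uniform solution of the single rule $\sum_{j\in C}z_j\le b$, and let $i\in C$. Flipping $z_i$ pairs up all solutions except those in which $z_i=0$ and the rule is tight. Hence, for any $\varphi$ that does not depend on $z_i$,

$$\mathbb E[(1-2z_i)\varphi]=\mathbb E\Big[\varphi\cdot\mathbf 1\Big\{z_i=0,\ \sum_{j\in C}z_j=b\Big\}\Big].$$

The right side is supported where the inequality is an equality. The left side is a combination of moments, which can be estimated through noise.

In a real system, several constraints block a flip, some block it in the opposite direction, and soft correlations spoil the pairing. We separate these effects by convex programming. Under the data model of Section 2, this gives three results.

- **Exact constraints.** For flexible systems we recover the literals and the bound of every constraint that is noticeably often tight, and we output no false constraint (Theorem 1). Section 4 proves flexibility for two broad families. One of them needs no mixing or correlation decay.
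- **Arbitrary systems.** For every system of degree $\Delta$ we learn rules that accept all solutions and reject the infeasible neighbours of most solutions (Theorem 2). The time $n^{O(\Delta)}$ has a matching conditional lower bound (Theorem 3).
- **Symbol grounding.** For symbols that the rules noticeably constrain, we construct pseudo-labels whose squared loss is nearly equivalent to the supervised loss (Theorem 4).

*Organization.* The model is in Section 2, and the algorithm and theorems are in Section 3. Section 4 treats two families of systems. Earlier work, limitations and conclusions follow in Sections 5–7. The appendices contain the proofs.

## 2 Neuro-symbolic Learning Setting

### 2.1 Logical Constraints and Their Solutions

The latent symbols are $z\in\{0,1\}^n$, with $n\ge2$. A literal is $z_i$ or $1-z_i$. For a set $C$ of literals, $C(z)$ counts the true ones. We write $z^i$ for $z$ with variable $i$ flipped, and $z^l$ for $z$ with the variable of the literal $l$ flipped.

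A *constraint* $a=(C_a,b_a)$ consists of a set $C_a$ of at most $k\le n$ literals on distinct variables and an integer $0\le b_a<|C_a|$. It requires that the *slack*

$$s_a(z)=b_a-C_a(z)$$

be nonnegative. Negating literals turns lower bounds into upper bounds, so an interval constraint in the sense of [1] amounts to at most two constraints. Every variable occurs in at most $\Delta$ constraints, and the solution set $\Omega$ is nonempty.

**(A1) Prior.** Solutions have law $\mu(z)\propto\pi(z)\mathbf 1\{z\in\Omega\}$ for an unknown positive function $\pi$ on $\{0,1\}^n$. For each $i$, the ratio $\pi(z^i)/\pi(z)$ lies in $[1/\Lambda,\Lambda]$ and depends only on $z_i$ and at most $\Delta$ other variables.

Uniform solutions have $\Lambda=1$. Product priors and bounded-degree Ising priors are also allowed, so the learner must distinguish rules from preferences. The *tightness* of $a$ is $t_a=\mu(s_a=0)$.

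Let $K$ be a nonempty set of literals on distinct variables, and let $l_1$ be the one with the smallest variable index. An assignment $y$ is *$K$-critical* if

- every literal of $K$ is true in $y$,
- $y\notin\Omega$, and
- $y^l\in\Omega$ for every $l\in K$.

For a function $R$, put

$$m(K,R)=\sum_{y\ K\text{-critical}}R(y)^2\,\mu(y^{l_1}),\qquad m(K)=m(K,1).$$

**Definition.** For $\Gamma\ge1$, a system is *$\Gamma$-flexible* if no literal set $C_a$ is contained in that of another constraint, and

$$m(K)\ge t_a/\Gamma\quad\text{for all }a\text{ and all nonempty }K\subseteq C_a\text{ with }|K|\le\min(b_a,\Delta)+1.$$

Informally, if a constraint is often tight, then any few of its literals often take part in a violation that each of them can repair.

### 2.2 Perception and Weak Supervision

**(A2) Rendering.** Given $z$, the raw inputs $x_1,\dots,x_n$ are independent, and the law of $x_i$ depends only on $i$ and $z_i$. The learner can evaluate features $g_i(x_i)\in[0,1]$ for which

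$$\beta_i=\mathbb E[g_i\mid z_i=1]-\mathbb E[g_i\mid z_i=0]$$

satisfies $|\beta_i|\ge\beta>0$. The two means and the sign of $\beta_i$ are unknown.

A classifier that errs 49% of the time on each class qualifies, even if no better classifier exists.

**(A3) Supervision.** A set $Y\subseteq[n]$ is drawn independently of $(z,x)$. An example consists of $Y$, the symbols $z_i$ for $i\in Y$, and the inputs $x_i$ for $i\notin Y$. We assume $\Pr(Y\cap S=S')\ge\kappa$ whenever $S'\subseteq S$, $|S'|\le1$ and $|S|\le D$.

Here $D$ is the degree of the moments used, and is given in each theorem. As in [1], no input comes with its label. Revealing each position with probability $1/2$ gives $\kappa=2^{-D}$. Revealing one uniformly random position gives $\kappa=1/n$ when $n>D$.

Examples are independent. The learner knows the bounds $k,\Delta,\Lambda,\beta,\kappa$, and $\Gamma$ where it is used.

## 3 Algorithms and Analysis

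The constraint learners use the data only through low-degree moments of $\mu$.

**Proposition 1.** *Under (A2) and (A3), all moments $\mathbb E\prod_{i\in S}z_i$ with $|S|\le D$ can be estimated within $\eta$, with probability $1-\delta$, from $(2/\beta)^{O(D)}\kappa^{-1}\eta^{-2}\log(n/\delta)$ examples.*

We next turn moments into information about the boundary of $\Omega$. Polynomials are reduced to multilinear form, and $\|\varphi\|$ is the sum of the absolute values of the coefficients. This norm is submultiplicative and bounds $|\varphi|$ on the cube.

Fix an integer $d$ and put $M=(3k\Lambda)^{2d}$. A *move* consists of a set $J$ of at most $d$ variables and two patterns $\tau,\sigma\in\{0,1\}^J$ at Hamming distance $r\ge1$, where $3r\Delta\le d$. Let $u$ range over assignments to the other variables, and let $v(u)$ list their monomials of degree at most $d$. Define

$$\mathcal S=\Big\{v^{\mathsf T}Pv:\ P\succeq0,\ \sum_{i,j}|P_{ij}|\le M\Big\}.$$

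Every $p\in\mathcal S$ is nonnegative and has $\|p\|\le M$. The set $\mathcal S$ contains the square of every product of at most $d$ affine functions of norm at most $3k$.

The *blocked set* of the move is

$$B_{\tau\sigma}=\{u:(\tau,u)\in\Omega,\ (\sigma,u)\notin\Omega\}.$$

We write $\mu_\tau(\varphi;E)=\sum_{u\in E}\varphi(u)\mu(\tau,u)$, and omit $E$ when the sum is over all $u$.

The number $e_a=\max\{0,C_a(\sigma,u)-C_a(\tau,u)\}$ does not depend on $u$, and $\sum_ae_a\le r\Delta$. So the polynomial

$$\Phi_{\tau\sigma}(u)=\prod_a\prod_{j=1}^{e_a}\big(s_a(\sigma,u)+j\big)$$

has at most $r\Delta$ affine factors, each of norm at most $3k$. If $u\in B_{\tau\sigma}$, then some $s_a(\sigma,u)$ lies in $\{-e_a,\dots,-1\}$. Therefore

$$\Phi_{\tau\sigma}=0\ \text{ on }B_{\tau\sigma},\qquad \Phi_{\tau\sigma}(u)\ge1\ \text{ whenever }(\sigma,u)\in\Omega.\tag{1}$$

The learner does not know this polynomial. It serves as a witness whose degree is independent of the widths and of the number of constraints.

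In the next two propositions, $\xi\in(0,1)$. The input is the list of moments of degree at most $6d$, each within $(\xi/M)^{c_0}$ for an absolute constant $c_0$. The running time is $\mathrm{poly}(n^d,M,1/\xi)$.

**Proposition 2.** *Assume (A1). For each move one can compute a linear functional $\hat\partial_{\tau\sigma}$ on polynomials of degree at most $4d+2$ such that $|\hat\partial_{\tau\sigma}(\varphi)-\partial_{\tau\sigma}(\varphi)|\le\xi\|\varphi\|$, where*

$$\partial_{\tau\sigma}(\varphi)=\mu_\tau(\varphi;B_{\tau\sigma})-\mu_\sigma(A'\varphi;B_{\sigma\tau})$$

*for some function $A'\ge0$.*

*Remarks.* The two directions of the move appear with opposite signs. To isolate one of them, define the convex function

$$V_{\tau\sigma}(p)=\max_{h\in\mathcal S}\partial_{\tau\sigma}(ph).$$

For every $p\ge0$,

$$\mu_\tau(p;B_{\tau\sigma})\ \le\ V_{\tau\sigma}(p)\ \le\ M\,\mu_\tau(p;B_{\tau\sigma}).\tag{2}$$

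The lower bound follows from (1) by taking $h=\Phi_{\sigma\tau}^2$. The upper bound follows from $0\le h\le M$.

**Proposition 3.** *Assume (A1) and let $d=6\Delta^2$. For $|K|\le\Delta+1$ and affine $R$ with $\|R\|\le3k$, one can compute a number $T(K,R)$ such that*

$$m(K,R)-\xi\ \le\ T(K,R)\ \le\ M\,m(K,R)+\xi.$$

*Remarks.* This is the central step. Critical assignments are infeasible and never occur in the data, yet a convex program estimates their weight. We write $T(K)=T(K,1)$.

### 3.1 Algorithms

Given a target tightness $\gamma\in(0,1)$, set

$$d=6\Delta^2,\qquad\gamma_1=\frac\gamma\Gamma,\qquad\gamma_2=\frac{\gamma_1}{4M\Delta\Gamma},\qquad\xi=\frac{\gamma_2}4.$$

Call $K$ *strong* if $T(K)\ge\gamma_1/2$, and *detected* if $T(K)\ge\gamma_2/2$. A set containing two complementary literals is neither.

**Algorithm 1: Constraint recovery**

1. *Moment estimation.* Apply Proposition 1, and compute $T(K)$ for all $|K|\le\Delta+1$.
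2. *Literal sets.* For each set $K_0$ of $\Delta$ literals, form
$$U=K_0\cup\{l\notin K_0:\ K_0\cup\{l\}\text{ is detected}\}.$$
Keep $U$ if $|U|>\Delta$ and all its $(\Delta+1)$-subsets are strong.
3. *Bounds.* For each kept $U$, let $R_b(z)=b+1-U(z)$. Output $(U,b)$ for the largest integer $0\le b<|U|$ such that $T(K,R_b)<\gamma_2/2$ for some $(\Delta+1)$-subset $K$ of $U$.
4. *Short clauses.* For each strong $K$ with $|K|\le\Delta$, estimate within $\gamma_2/(4\Lambda^2)$ the probability that all its literals are true. Output $(K,|K|-1)$ if the estimate is below $\gamma_2/(2\Lambda^2)$.

The gap between the two thresholds prevents a rarely tight constraint from being recovered in part and assigned a wrong bound.

### 3.2 Theoretical Analysis

The *clauses* of $a$ are the constraints $(K,b_a)$ with $K\subseteq C_a$ and $|K|=b_a+1$. Their conjunction is equivalent to $a$.

**Theorem 1 (exact recovery).** *Assume (A1)–(A3) with $D=36\Delta^2$, and let the system be $\Gamma$-flexible. Algorithm 1 uses*

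$$N_0=(2k\Lambda/\beta)^{O(\Delta^2)}\,(\Gamma/\gamma)^{O(1)}\,\kappa^{-1}\log(n/\delta)$$

*examples and time $n^{O(\Delta^2)}\mathrm{poly}(N_0)$. With probability $1-\delta$:*

1. *Every output is a constraint of the system or a clause of one.*
2. *Every constraint with $t_a\ge\gamma$ is recovered. It is output as $(C_a,b_a)$ if $b_a\ge\Delta$, and as the full list of its clauses otherwise.*

*In particular, if all $t_a\ge\gamma$, the output has solution set exactly $\Omega$.*

*Remarks.* The proof is in Appendix C. Some dependence on tightness is unavoidable. Replacing $b_a$ by $b_a-1$ conditions $\mu$ on $s_a\ge1$, which changes it by $t_a$ in total variation. Distinguishing these two bounds therefore takes at least order $1/t_a$ examples, even with perfect perception.

The next result does not need flexibility.

**Theorem 2 (arbitrary systems).** *Let $r\ge1$, and assume (A1)–(A3) with $D=18r\Delta$. With time and sample size $(n\Lambda/\beta)^{O(r\Delta)}\mathrm{poly}(1/\varepsilon,1/\kappa,\log(1/\delta))$, one can compute rules of the form*

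$$z_J=\sigma\ \Longrightarrow\ p(z_{[n]\setminus J})\ge1,$$

*where $|J|\le r$ and $p$ is an explicit polynomial of degree at most $6r\Delta$. With probability $1-\delta$, their solution set $\hat\Omega$ contains $\Omega$ and satisfies*

$$\Pr_{z\sim\mu}\big[\text{some point of }\hat\Omega\setminus\Omega\text{ is within Hamming distance }r\text{ of }z\big]\le\varepsilon.$$

**Theorem 3 (lower bound).** *For $1\le t\le n_0$ there are systems indexed by the $t$-subsets $S\subseteq[n_0]$, with $n=O(n_0^2)$, $\Delta=2t+11$, $\Lambda=1$, $\beta=1/2$ and one uniformly random revealed position, such that:*

1. *Their moments of degree less than $t/2$ do not depend on $S$.*
2. *Their examples can be simulated from uniform examples of the parity on $S$ with label noise $1/4$.*
3. *Any $\hat\Omega$ as in Theorem 2, with $r=1$ and $\varepsilon=1/10$, predicts that parity with error at most $1/10$.*

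*Remarks.* The proofs are in Appendices D and E. Learning $t$-sparse noisy parities is conjectured to need time $n_0^{\Omega(t)}$; see [6] for algorithms. Under this conjecture, the exponent in Theorem 2 with $r=1$ cannot be $o(\Delta)$. Moments of degree linear in $\Delta$ are needed unconditionally.

**Theorem 4 (symbol grounding).** *Assume (A1)–(A3) with $D=18\Delta$. Suppose that a literal $l$ on variable $j$ is true with probability at least $\gamma$ and has $m(\{l\})\ge\gamma$. With time and sample size $(n\Lambda/\beta)^{O(\Delta)}\mathrm{poly}(1/\gamma,1/\varepsilon,1/\kappa,\log(1/\delta))$, one can compute a function $\bar z_j$ of at most $3\Delta$ other inputs such that, with probability $1-\delta$,*

$$\big|\mathbb E[\bar z_j\mid z_j,x_j]-z_j\big|\le\varepsilon,\qquad|\bar z_j|\le(2k\Lambda/\beta)^{O(\Delta)}\gamma^{-4}.$$

*Remarks.* The proof is in Appendix F. For any network $f$ with values in $[0,1]$, expanding the squares shows that

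$$\mathbb E(f(x_j)-\bar z_j)^2-\mathbb E(f(x_j)-z_j)^2$$

is within $2\varepsilon$ of a constant independent of $f$. So a minimizer of the pseudo-label risk is $4\varepsilon$-optimal for the supervised risk. In a $\Gamma$-flexible system, every literal of a constraint with $b_a\ge1$ meets the hypothesis with $\gamma=t_a/(\Gamma\Lambda^2)$, by (5) below.

## 4 Case Studies

We verify flexibility for two families. The proofs are in Appendix G.

### 4.1 Packing and Covering

**Proposition 4.** *Suppose that each variable occurs with only one sign, and that $|C_a\cap C_c|\le b_c$ for all distinct constraints $a,c$. Under every prior satisfying (A1), the system is $\Gamma$-flexible with*

$$\Gamma=\big((k^2\Delta+1)\Lambda\big)^{(\Delta+1)^2}.$$

For these systems and fixed $\Delta$, Theorem 1 runs in time polynomial in $n,\Lambda,1/\beta,1/\kappa$ and $1/\gamma$. Overlaps may be a constant fraction of the width, and long-range correlations are allowed.

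**Example.** Take a uniformly random $k\times k$ Boolean matrix whose row and column sums are at most $b=\lfloor k/3\rfloor\ge1$. Present its entries in a fixed unknown order. By symmetry all constraints have the same tightness $t$, and each entry equals one with probability at most $1/3$. Pairing solutions by a flip gives

$$\tfrac13\le\Pr(z_i=0)-\Pr(z_i=1)\le2t.$$

So all $2k$ constraints are recovered in time $\mathrm{poly}(k)$, with a 49% perception error rate and one revealed entry per example. Their clause form has $2k\binom{k}{b+1}$ clauses.

### 4.2 Two-sided Constraints

**Proposition 5.** *Let the prior be uniform. Suppose that any two constraints either share at most $q$ variables or are the two sides of one interval constraint. Suppose also that, for each constraint $c$, a uniform point of the cube has $s_c<q$ with probability at most $1/(4k\Delta)$. Then the system is $4k^{\Delta+2}$-flexible.*

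**Example.** For fixed $\Delta$ and large $k$, this covers balance rules $|C(z)-k/2|\le2\sqrt{k\ln k}$ of width $k$, with arbitrary signs and overlaps at most $\sqrt k$. Both sides of each rule have tightness $k^{-O(1)}$ (Appendix G). Thus both endpoints are recovered exactly in polynomial time.

## 5 Related Work

**Neuro-symbolic learning.** The constraint language, the form of supervision and the two obstacles addressed here come from Li et al. [1], who build on SATNet [7]. Work on reasoning shortcuts [8, 9] and on multi-instance weak supervision [10] studies when latent concepts are statistically identifiable. Our concern is the efficient recovery of unknown rules.

**Constraint learning.** Valiant's algorithm [2] learns width-$k$ CNF formulas in time $n^{O(k)}$. Feng et al. [3] show that, for constant $k$, it is exact with $O(\log n)$ uniform solutions under local lemma and overlap conditions. They allow degree exponential in $k$, whereas we fix the degree and let $k$ grow. De, Diakonikolas and Servedio [11] learn one halfspace from its satisfying assignments. They also prove conditional hardness of learning a sampler for richer classes, a task we do not address. Goel, Kane and Klivans [12] learn Ising models under independent corruptions. We know of no earlier polynomial-time exact recovery theorem for an unbounded number of overlapping cardinality inequalities with unbounded widths and bounds, even from clean solutions.

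**Boundaries from moments.** The closest method is that of Lasserre and Putinar [13]. They use Stokes' formula to recover a polynomial vanishing on the boundary of a continuous domain from exact moments. A recent paper on truncated Gaussians [14] treats such a polynomial as an unknown in a system of moment equations. Appendix B uses the same principle to remove the prior. Our solution sets may have order $n$ facets, so we work with one move at a time. The new steps are the separation of opposite boundaries in (2), the estimate of critical weights, and the exact reconstruction from those weights.

**Other borrowed ideas.** Products of linear forms describe unions of hyperplanes in generalized PCA [15]. Appendix D adapts the log-determinant argument of optimal design [16]. The pseudo-labels follow co-training [17] and unbiased noise correction [18]. Appendix E writes quadratic conditions as halfspaces in lifted variables, as in [19].

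## 6 Limitations

**Expressiveness.** Theorem 1 excludes nested constraints, and systems of overlapping equalities such as Sudoku need not be flexible. Theorem 2 covers them, but its rules are polynomial inequalities and may accept infeasible points far from typical solutions.

**Data model.** The proofs use the locality of the prior and the conditional independence of the inputs. A handwriting style shared across cells would violate the latter.

**Efficiency.** The convex programs are large, and we report no experiments. Theorem 3 applies to the task of Theorem 2. We do not know whether the exponent $O(\Delta^2)$ in Theorem 1 can be reduced.

## 7 Conclusion

In flexible systems of bounded degree, and under our data model, exact rules can be learned before accurate perception is available. Weak features determine low-degree moments, and those moments determine the literals and bound of each inequality that is often tight, whatever its width. Exact recovery for systems that mix overlapping equalities with inequalities remains open.

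## References

[1] Z. Li, Y. Huang, Z. Li, Y. Yao, J. Xu, T. Chen, X. Ma, J. Lü. Neuro-symbolic learning yielding logical constraints. NeurIPS 2023. arXiv:2410.20957.

[2] L. Valiant. A theory of the learnable. Commun. ACM, 1984.

[3] W. Feng, X. Yang, Y. Yu, Y. Zhang. Learning CNF formulas from uniform random solutions in the local lemma regime. arXiv:2511.02487.

[4] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS 2017.

[5] L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. NeurIPS 2017.

[6] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM, 2015.

[7] P.-W. Wang, P. Donti, B. Wilder, Z. Kolter. SATNet: Bridging deep learning and logical reasoning using a differentiable satisfiability solver. ICML 2019.

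[8] E. Marconato, S. Teso, A. Vergari, A. Passerini. Not all neuro-symbolic concepts are created equal. NeurIPS 2023.

[9] S. Bortolotti et al. Shortcuts and identifiability in concept-based models from a neuro-symbolic lens. NeurIPS 2025.

[10] K. Wang, E. Tsamoura, D. Roth. On learning latent models with multi-instance weak supervision. NeurIPS 2023.

[11] A. De, I. Diakonikolas, R. Servedio. Inverse problems in approximate uniform generation. arXiv:1211.1722.

[12] S. Goel, D. Kane, A. Klivans. Learning Ising models with independent failures. COLT 2019.

[13] J.-B. Lasserre, M. Putinar. Reconstruction of algebraic-exponential data from moments. arXiv:1401.6831.

[14] A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

[15] R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis. IEEE TPAMI, 2005.

[16] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

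[17] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT 1998.

[18] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS 2013.

[19] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[21] B. Haeupler, B. Saha, A. Srinivasan. New constructive aspects of the Lovász local lemma. J. ACM, 2011.

## A Proof of Proposition 1

Put $\rho_i=\mathbb Ez_i$, $\tilde g_i=g_i-\mathbb Eg_i$ and $c_S=\mathbb E\prod_{i\in S}(z_i-\rho_i)$. Since $\mathbb E[\tilde g_i\mid z]=\beta_i(z_i-\rho_i)$, conditional independence gives, for $j\in S$,

$$G_S:=\mathbb E\prod_{i\in S}\tilde g_i=c_S\prod_{i\in S}\beta_i,\qquad G_S^j:=\mathbb E\Big[(z_j-\rho_j)\prod_{i\in S\setminus j}\tilde g_i\Big]=\frac{G_S}{\beta_j}.$$

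Examples with $Y\cap S=\emptyset$ estimate $G_S$, and examples with $Y\cap S=\{j\}$ estimate $G_S^j$. By Chernoff–Hoeffding bounds, $O(D^3\kappa^{-1}\omega^{-2}\log(n/\delta))$ examples give all these quantities, and all $\rho_i$ and $\mathbb Eg_i$, within $\omega$.

Let $\hat r_j$ be $\hat G_S^j/\hat G_S$ clipped to $[-1/\beta,1/\beta]$, or zero if $\hat G_S=0$. Clipping does not increase the distance to $1/\beta_j$, so

$$|\hat G_S|\,|\hat r_j-1/\beta_j|\le|\hat G_S^j-\hat G_S/\beta_j|\le2\omega/\beta.$$

Replacing one factor at a time gives

$$\Big|\hat G_S\prod_{j\in S}\hat r_j-c_S\Big|\le(2D+1)\,\omega\,\beta^{-D}.$$

This needs no lower bound on $|G_S|$. Finally,

$$\mathbb E\prod_{i\in S}z_i=\sum_{S'\subseteq S}c_{S'}\prod_{i\in S\setminus S'}\rho_i,$$

so $\omega=\eta(\beta/2)^{O(D)}$ suffices. ∎

## B Proofs of the Boundary Estimates

Every optimization below maximizes a concave function of the matrix $P$ in the definition of $\mathcal S$. The dimension, the Lipschitz constants, and the outer and inverse inner radii of the domain are at most $\mathrm{poly}(n^d,M,1/\xi)$. The ellipsoid method [20] therefore finds a feasible point with the required additive accuracy in the stated time.

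### B.1 Proof of Proposition 2

Let $F$ be the set of $u$ for which both $(\tau,u)$ and $(\sigma,u)$ are solutions. Put $\nu=r\Delta\le d/3$ and $A(u)=\pi(\tau,u)/\pi(\sigma,u)$. By (A1), $A$ takes values in $[\Lambda^{-r},\Lambda^r]$ and depends on a set $I^*$ of at most $\nu$ variables. For every function $A'$,

$$\mu_\tau(\varphi)-\mu_\sigma(A'\varphi)=\mu_\sigma((A-A')\varphi;F)+\mu_\tau(\varphi;B_{\tau\sigma})-\mu_\sigma(A'\varphi;B_{\sigma\tau}).\tag{3}$$

It suffices to find a function $A'$ of at most $\nu$ variables, with values in $[\Lambda^{-r},\Lambda^r]$, such that $\mu_\sigma(|A-A'|;F)\le\xi/2$. Indeed, such a function has $\|A'\|\le3^\nu\Lambda^r\le M$. We then define $\hat\partial_{\tau\sigma}$ by evaluating the left side of (3) on the estimated moments. The degree needed is at most $|J|+\nu+4d+2\le6d$.

**A test for values of $A$.** Set $\zeta=\xi/(8M)$ and $H=3M^3/\zeta^2$. A *cell* of a variable set is the indicator of one assignment to it. For a cell $\alpha$ of at most $\nu$ variables and $c\in[\Lambda^{-r},\Lambda^r]$, define

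$$\chi(p)=\max_\varphi|\mu_\tau(p\alpha\varphi)-c\,\mu_\sigma(p\alpha\varphi)|,\qquad Z(\alpha,c)=\max_{p\in\mathcal S}\big[\mu_\sigma(p\alpha)-H\chi(p)\big],$$

where $\varphi$ ranges over monomials of degree at most $d$.

*Claim 1. If $|A-c|\ge\zeta$ throughout the cell $\alpha$, then $Z(\alpha,c)\le0$.*

Fix $p$, and write $w=p\alpha\ge0$ and $\chi=\chi(p)$. Apply (3) with $A'=c$ to the polynomial $w(A-c)\Phi_{\tau\sigma}\Phi_{\sigma\tau}$. The factor multiplying $w$ has degree at most $3\nu\le d$ and norm at most $3^\nu\Lambda^r(3k)^{2\nu}\le M$. By (1), both boundary terms vanish, and

$$\zeta^2\mu_\sigma(w;F)\le M\chi.$$

Next apply (3) to $w\Phi_{\tau\sigma}$. The term on $B_{\tau\sigma}$ vanishes, and $\Phi_{\tau\sigma}\ge1$ on $B_{\sigma\tau}$. Hence

$$c\,\mu_\sigma(w;B_{\sigma\tau})\le M\chi+M\mu_\sigma(w;F).$$

Since $1/c\le M$, we obtain

$$\mu_\sigma(w)=\mu_\sigma(w;F)+\mu_\sigma(w;B_{\sigma\tau})\le\big(M\zeta^{-2}+M^2+M^3\zeta^{-2}\big)\chi\le H\chi.$$

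*Claim 2. If $|A-c|\le1/(2H)$ on a cell $\alpha^*$ of $I^*$, then $Z(\alpha,c)\ge\mu_\sigma(\alpha\alpha^*;F)/2$.*

Take $p=(\alpha^*\Phi_{\tau\sigma}\Phi_{\sigma\tau})^2\in\mathcal S$. It vanishes on both blocked sets, so (3) gives $\chi(p)\le\mu_\sigma(p\alpha)/(2H)$. Also $p\ge\alpha^*$ on $F$. The claim follows.

**Choice of $A'$.** Let $c$ range over a grid of spacing at most $1/(2H)$. Compute each $Z(\alpha,c)$ with error less than $\zeta/4$, and *accept* $c$ on $\alpha$ if the result is at least $\zeta/4$. Moment accuracy $(\xi/M)^{O(1)}$ suffices for this.

Search for a set $I$ of at most $\nu$ variables such that, on each of its cells, any two accepted values differ by at most $2\zeta$. By Claim 1, $I^*$ has this property, so the search succeeds. On each cell of $I$, let $A'$ be an accepted value, or $1$ if there is none.

Consider cells $\alpha$ of $I$ and $\alpha^*$ of $I^*$. If $\mu_\sigma(\alpha\alpha^*;F)\ge\zeta$, Claim 2 shows that the grid point nearest to the value of $A$ on $\alpha^*$ is accepted on $\alpha$. Then $|A-A'|\le3\zeta$ on $\alpha\alpha^*$. There are at most $4^\nu$ other pairs of cells, and each contributes at most $\zeta\Lambda^r$. Therefore

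$$\mu_\sigma(|A-A'|;F)\le3\zeta+4^\nu\Lambda^r\zeta\le4M\zeta=\xi/2.\qquad∎$$

### B.2 Proof of Proposition 3

Let $J$ be the variables of $K=\{l_1,l_2,\dots\}$. Let $\sigma_0$ make all of $K$ true, and let $\sigma_j$ differ from $\sigma_0$ only at $l_j$. We abbreviate the subscript $\sigma_j$ to $j$, and regard $R$ as the function $R(\sigma_0,u)$. The assignment $(\sigma_0,u)$ is critical exactly when $u$ belongs to

$$E=B_{10}\setminus\bigcup_{j\ge2}B_{1j}.$$

Thus $m(K,R)=\mu_1(R^2;E)$. Define

$$T^*=\max_{p\in\mathcal S}\Big[\partial_{10}(pR^2)-\sum_{j\ge2}V_{1j}(pR^2)\Big].$$

By (2), the objective is at most

$$\mu_1(pR^2;B_{10})-\sum_{j\ge2}\mu_1(pR^2;B_{1j})\le\mu_1(pR^2;E)\le M\,m(K,R).$$

For the lower bound, take $p=(\Phi_{01}\prod_{j\ge2}\Phi_{1j})^2$. The product has at most $\Delta+2\Delta^2\le d$ affine factors, so $p\in\mathcal S$. By (1), $p$ vanishes on $B_{01}$ and on each $B_{1j}$ with $j\ge2$, and $p\ge1$ on $E$. By (2), every $V$ term is zero. Hence

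$$T^*\ge\mu_1(pR^2;B_{10})\ge m(K,R).$$

Now replace each $\partial$ by $\hat\partial$. The objective remains concave. It has at most $\Delta+1$ terms, whose arguments have degree at most $4d+2$ and norm at most $9k^2M^2\le M^3$. Proposition 2 with accuracy $\xi/(2(\Delta+1)M^3)$ therefore lets us compute $T^*$ within $\xi$. ∎

## C Proof of Theorem 1

We condition on the success of Proposition 1. The resource bounds follow from Propositions 1 and 3.

**Three facts.** Let $y$ be $K$-critical and violate $a$. Each $y^l$ with $l\in K$ satisfies $a$. Hence $K\subseteq C_a$, $C_a(y)=b_a+1$ and $s_a(y^{l_1})=0$. It follows that

$$m(K)\le\sum_{a:\ K\subseteq C_a,\ |K|\le b_a+1}t_a,\tag{4}$$

and the sum has at most $\Delta$ terms.

Next, let $l\notin K$. If $y$ is $(K\cup\{l\})$-critical, then $y^l$ is a solution in which all of $K$ is true. It is within two flips of the solution used to weigh $y$. By (A1),

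$$\mu(\text{all literals of }K\text{ are true})\ge m(K\cup\{l\})/\Lambda^2.\tag{5}$$

Finally, we use a standard Helly-type property. Every nonempty set $U$ of literals has a *kernel*: a subset of size at most $\Delta+1$ such that every constraint containing the subset contains $U$. To construct it, choose $l\in U$. For each constraint that contains $l$ but not $U$, add a literal of $U$ outside that constraint. If $U=C_a$, at most $\Delta$ literals are chosen, and by flexibility only $a$ contains them all. Kernels can be enlarged within $U$.

**The two thresholds.** Call $a$ *live* if $t_a\ge\Gamma\gamma_2$. Proposition 3, (4) and flexibility give the following.

- (a) A detected set has $m(K)>0$, so it lies in a constraint.
- (b) A strong set has $m(K)\ge\gamma_1/(4M)$, so it lies in a live constraint with $b_a\ge|K|-1$.
- (c) If $a$ is live, every nonempty $K\subseteq C_a$ with $|K|\le\min(b_a,\Delta)+1$ has $m(K)\ge\gamma_2$ and is detected. If $t_a\ge\gamma$, each such $K$ is strong.

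**Literal sets.** Suppose that step 2 keeps a set $U$, formed from $K_0$. Take a kernel of $U$ of size $\Delta+1$. It is strong, so by (b) we have $U\subseteq C_a$ for a live $a$ with $b_a\ge\Delta$. By (c), $K_0\cup\{l\}$ is detected for every $l\in C_a\setminus K_0$. Thus $U=C_a$.

Conversely, let $t_a\ge\gamma$ and $b_a\ge\Delta$. Let $K_0$ be a kernel of $C_a$ of size $\Delta$. By (a) and (c), the resulting set $U$ equals $C_a$. By (c), it is kept.

**Bounds.** Let $U=C_a$ be kept, and let $K$ be a $(\Delta+1)$-subset of it. Every $K$-critical $y$ has $U(y)=U(y^{l_1})+1\le b_a+1$. For $b>b_a$ this gives $R_b(y)\ge1$. So $m(K,R_b)\ge m(K)\ge\gamma_2$, and $T(K,R_b)\ge3\gamma_2/4$.

For $b=b_a$, choose $K$ to be a kernel of $C_a$. Every $K$-critical assignment then violates $a$, so $R_b$ vanishes on it. Hence $T(K,R_b)\le\gamma_2/4$. Step 3 therefore outputs exactly $b_a$.

**Short clauses.** Suppose that step 4 outputs $K$, and take $a$ from (b). If $b_a\ge|K|$, there is a literal $l\in C_a\setminus K$, and $m(K\cup\{l\})\ge\gamma_2$ by (c). By (5), the estimate in step 4 would be at least $3\gamma_2/(4\Lambda^2)$, a contradiction. So $b_a=|K|-1$, and the output is a clause of $a$.

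Conversely, let $t_a\ge\gamma$ and $b_a<\Delta$. Every $(b_a+1)$-subset of $C_a$ is strong by (c), and is never entirely true in a solution. All clauses of $a$ are therefore output. ∎

## D Proof of Theorem 2

Set $d=3r\Delta$, $N=(n+1)^d$ and $\theta=1/(60N^2)$. The vector $v$ has at most $N$ entries. Consider each move with $|J|\le r$ in which $\sigma$ is the complement of $\tau$. There are at most $(2n+1)^r$ such moves.

Use Proposition 2 with accuracy $\xi/M^2$, and put $\hat V(p)=\max_{h\in\mathcal S}\hat\partial_{\tau\sigma}(ph)$. On $\mathcal S$, this function is convex, nonnegative, and within $\xi$ of $V_{\tau\sigma}$. Over the matrices defining $\mathcal S$, maximize

$$\Psi(P)=\ln\det(I+P/\theta)-\hat V(v^{\mathsf T}Pv)/\xi$$

to additive error $1$. Call the result $\hat P$, and let $\hat p=v^{\mathsf T}\hat Pv$. Output the rule

$$z_J=\sigma\ \Longrightarrow\ 60N\,\hat p(u)\ge1.$$

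**Every solution is accepted.** Let $\phi$ be the coefficient vector of $\Phi_{\tau\sigma}$. By (1) and (2), $\hat V(\Phi_{\tau\sigma}^2)\le\xi$. The matrix

$$P'=(1-1/N)\hat P+\phi\phi^{\mathsf T}/N$$

is feasible. By convexity, its penalty term exceeds that of $\hat P$ by at most $1$. Its log-determinant term therefore exceeds that of $\hat P$ by at most $2$.

Let $X=\theta I+\hat P$. We have $\theta I+P'\succeq(1-1/N)(X+\phi\phi^{\mathsf T}/N)$ and $(1-1/N)^N\ge1/4$. So

$$e^2\ge\frac{\det(\theta I+P')}{\det X}\ge\frac14\Big(1+\frac{\phi^{\mathsf T}X^{-1}\phi}N\Big),$$

which gives $\phi^{\mathsf T}X^{-1}\phi\le30N$. If $(\sigma,u)\in\Omega$, then (1) and Cauchy–Schwarz yield

$$1\le(\phi^{\mathsf T}v)^2\le30N\,v^{\mathsf T}Xv\le\tfrac12+30N\hat p(u).$$

Thus the rule holds at every solution.

**Nearby violations are rejected.** Since $\Psi(\hat P)\ge\Psi(0)-1=-1$, (2) gives

$$\mu_\tau(\hat p;B_{\tau\sigma})\le\hat V(\hat p)+\xi\le\xi L,\qquad L=2+N\ln(1+M/\theta).$$

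By Markov's inequality, the probability that $z=(\tau,u)$ with $(\sigma,u)\in\hat\Omega\setminus\Omega$ is at most $60N\xi L$. Choose $\xi=\varepsilon/(60NL(2n+1)^r)$ and sum over the moves. Propositions 1 and 2 give the resource bounds. ∎

## E Proof of Theorem 3

**Construction.** Take input bits $w_1,\dots,w_{n_0}$. Build a circuit of copy gates and AND gates, with fan-out at most two, in which every wire carries some $w_i$ or some $w_iw_j$. Give it $2t$ output wires for each $w_i$ and two for each $w_iw_j$. The circuit has $O(n_0^2)$ wires and does not depend on $S$. Use one variable per wire and at most three clauses per gate. Each variable then lies in at most nine clauses.

Add variables $o_1,o_2$, and put $h=\sum_{i\in S}w_i$. For each $c\in\{0,\dots,t\}$ and each pair of bits with $a_1+a_2\not\equiv c\pmod2$, impose

$$\mathbf 1\{o_1=a_1\}+\mathbf 1\{o_2=a_2\}\le1+(h-c)^2.$$

We have

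$$(h-c)^2=2\sum_{i<j,\ i,j\in S}w_iw_j+(1-2c)h+c^2.$$

Using distinct output wires, each inequality has coefficients $\pm1$ and is therefore a cardinality constraint. There are $2t+2$ of them, so the degree is at most $2t+11$. The solutions consist of any $w$, the correct wire values, and bits satisfying $o_1\oplus o_2=h\bmod2$.

Render the wires without noise. Render $o_1$ and $o_2$ with independent flips of probability $1/4$.

**Moments.** A monomial of degree less than $t/2$ involves fewer than $t$ input bits. The pair $(o_1,o_2)$ is uniform and independent of those bits. This proves part 1.

**Simulation.** Given $w$ and its noisy parity $\tilde h$, compute the wires and draw the revealed position. At least one of $o_1,o_2$ is unrevealed; by symmetry, say $o_2$. Draw $o_1$ uniformly, and reveal it or render it with fresh noise. Use $o_1\oplus\tilde h$ as the rendering of $o_2$. This has exactly the required law, which proves part 2.

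**Prediction.** On a fresh $w$, compute the wires and draw $o_1$ uniformly. Output $o_1\oplus o_2$ for a value of $o_2$ accepted by $\hat\Omega$. The correct value is always accepted. The wrong value gives an infeasible neighbour of a uniform solution, so it is accepted with probability at most $1/10$. ∎

## F Proof of Theorem 4

Take $d=3\Delta$ and $J=\{j\}$. Let $\tau$ make $l$ true and let $\sigma$ make it false. Use $A$ and $F$ from Appendix B. Let $\rho$ be the probability that $l$ is true, and put $W=(1-\rho)A-\rho$. For every function $\varphi$ of $u$,

$$\mathrm{Cov}(l,\varphi)=\mu_\sigma(W\varphi;F)+(1-\rho)\mu_\tau(\varphi;B_{\tau\sigma})-\rho\,\mu_\sigma(\varphi;B_{\sigma\tau}).$$

Let $\chi\le1$ be the largest absolute covariance of $l$ with a monomial in $u$ of degree at most $d$. Taking $\varphi=W\Phi_{\tau\sigma}\Phi_{\sigma\tau}$ gives $\mu_\sigma(W^2;F)\le M\chi$. Now take $\varphi=\Phi_{\tau\sigma}$ and apply Cauchy–Schwarz. Since $m(\{l\})=\mu_\sigma(1;B_{\sigma\tau})$,

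$$\gamma^2\le\rho\,m(\{l\})\le M\chi+M\sqrt{M\chi}\le2M^{3/2}\sqrt\chi.$$

Hence $\chi\ge\gamma^4/(4M^3)$. Expand the maximizing monomial in the centred variables $z_i-\rho_i$. In the notation of Appendix A, some $S\ni j$ with $|S|\le d+1$ has $|c_S|\ge2^{-d}\chi$. Consequently

$$|G_S^j|\ge(\beta/2)^d\,\gamma^4/(4M^3).\tag{6}$$

For any $S\ni j$ with $G_S^j\ne0$, put $\psi=\prod_{i\in S\setminus j}\tilde g_i$ and

$$z_j^\circ=\rho_j+\rho_j(1-\rho_j)\,\frac{\psi-\mathbb E\psi}{G_S^j}.$$

Because $z_j$ is binary and $G_S^j=\mathrm{Cov}(z_j,\psi)$, we have $\mathbb E[z_j^\circ\mid z_j]=z_j$. By (A2), conditioning also on $x_j$ does not change this expectation.

Choose $S$ to maximize the estimate of $|G_S^j|$, and obtain $\bar z_j$ by substituting the estimates of Appendix A into $z_j^\circ$. Take their accuracy to be a small multiple of $\varepsilon/d$ times the square of the bound in (6). Then the chosen $|G_S^j|$ is at least half that bound, and $|\bar z_j-z_j^\circ|\le\varepsilon$ pointwise. Both assertions follow. ∎

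## G Proofs for the Case Studies

### G.1 Proof of Proposition 4

An inclusion $C_c\subseteq C_a$ would give $|C_c|\le b_c$, which is impossible.

Fix $a$ and a set $K$ as in the definition of flexibility. Starting from a solution $z$ with $s_a(z)=0$, proceed as follows.

1. Make all of $K$ true. If this changes nothing, make one further literal of $C_a$ true. This uses at most $\Delta+1$ flips.
2. Make literals of $C_a\setminus K$ false until the count in $C_a$ is $b_a+1$. This is possible because $|K|\le b_a+1$, and it uses at most $\Delta$ flips.
3. While some $c\ne a$ is violated, make a true literal of $C_c\setminus C_a$ false. One exists because $|C_a\cap C_c|\le b_c$.

Each variable has one sign, so making a literal false never increases a count. After step 1, the total excess of the constraints other than $a$ is at most $(\Delta+1)(\Delta-1)$. This bounds the number of flips in step 3.

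The resulting assignment $y$ violates only $a$, and by one unit. It is therefore $K$-critical. The solutions $z$ and $y^{l_1}$ differ in at most $(\Delta+1)^2$ variables. All of these lie among the at most $k^2\Delta$ variables of constraints that meet $C_a$.

Thus each $y$ arises from at most $(k^2\Delta+1)^{(\Delta+1)^2}$ solutions $z$, and each of them has $\mu(z)\le\Lambda^{(\Delta+1)^2}\mu(y^{l_1})$. Summing gives $t_a\le\Gamma m(K)$. ∎

### G.2 Proof of Proposition 5

The probability hypothesis forces $b_c\ge q$, so $|C_c|>q$. The two sides of an interval have no literal in common. Hence no literal set contains another.

We use the following theorem [21]. Consider bad events $E$ determined by independent variables. Suppose that numbers $\lambda_E\in(0,1)$ satisfy

$$\Pr(E)\le\lambda_E\prod_{E'}(1-\lambda_{E'}),$$

where $E'$ ranges over the other bad events sharing a variable with $E$. Then every event $Q$ satisfies

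$$\Pr(Q\mid\text{no bad event})\le\Pr(Q)\prod_E(1-\lambda_E)^{-1},$$

where $E$ ranges over the bad events sharing a variable with $Q$.

Apply this to the violations of any subsystem, with $\lambda_E=1/(2k\Delta)$. We have $(1-1/(2k\Delta))^{k\Delta}\ge1/2$. So conditioning on the subsystem at most doubles the probability of any event on at most $k$ variables. With $w=|C_a|$, this gives

$$t_a\le2^{1-w}\binom w{b_a}.$$

Let $\Omega^-\supseteq\Omega$ be the solution set of the constraints that share no variable with $a$. For a uniform point of $\Omega^-$, the variables of $a$ are uniform and independent of the rest.

Consider a constraint $c$ that meets $a$ and is neither $a$ nor its opposite side. Call $c$ *unsafe* if more than $b_c-q$ of its literals outside the variables of $a$ are true. Under the uniform law on $\Omega^-$, this has probability at most $1/(2k\Delta)$. There are at most $k\Delta$ such constraints, so with probability at least $1/2$ none is unsafe. In that case they all hold for every assignment to the variables of $a$.

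Assign those variables so that $K$ is true and exactly $b_a+1$ literals of $C_a$ are true. Flipping any literal of $K$ satisfies $a$. It also satisfies the opposite side $c$, if there is one, because $\Omega\ne\emptyset$ implies $w-b_a\le b_c$. The assignment is thus $K$-critical. Since $|\Omega|\le|\Omega^-|$,

$$m(K)\ge2^{-w-1}\binom{w-|K|}{b_a+1-|K|}.$$

Finally,

$$\binom w{b_a}\le w\binom w{b_a+1}\le w^{|K|+1}\binom{w-|K|}{b_a+1-|K|},$$

so $t_a\le4k^{\Delta+2}m(K)$.

The same count with exactly $b_a$ true literals gives $t_a\ge2^{-w-1}\binom w{b_a}$. This is the tightness bound used in Section 4.2. ∎
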